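# Identification and Inference under Shared Versions of Treatment: Random-Grouping Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal contrasts between unobserved versions of a treatment have been identified by combining a parametric mixture model with exchangeability of the versions. In the motivating applications, however, one version is delivered to a whole class of randomly grouped units. We ask how much this design reveals when both conditions are dropped. For bounded outcomes, we construct a confidence region that is valid in finite samples, however the hidden version depends on the potential outcomes. With $n$ classes of size $m$, positivity makes its width of order $\{m\min(m,\log n)\}^{-1/2}$, although the confounding bias can be of order $m^{-1/2}$. We determine the leading constant for every relative growth of $m$ and $n$, and prove that it cannot be improved. The constant also shows when recording the versions would help.

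## 1 Introduction

The potential outcomes framework usually supposes that each treatment comes in a single version (Rubin, 1980). When this fails, a comparison of nominal treatments averages over their implementations (VanderWeele and Hernán, 2013). Yoshikawa and Kawano (2026) estimate the average causal effect (ACE) between versions that were never recorded. They fit a Gaussian mixture of experts within each treatment and use its posterior probabilities in an inverse probability weighting (IPW) estimator.

Their identification result requires the version to be exchangeable given the covariates. This is hard to defend for a variable that nobody has observed, since a teacher may choose an implementation after learning what suits the pupils. Their examples, however, have a feature that their model does not use. Teaching materials and class time are chosen once for a whole class, and in Project STAR, their application, pupils were placed in classes at random. This suggests a question. *If a hidden version is shared by a randomly formed class, how accurately can its effect be learned with neither exchangeability nor a mixture model?*

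Grouped observations are known to identify nonparametric mixtures (Bonhomme et al., 2016; Vandermeulen and Scott, 2019). These results assume independence within a group given its component. That assumption fails when the component is selected on the outcomes of the group, and the components are then no longer potential outcome distributions.

It is also known that grouping limits selection. Hansen et al. (2014) show that clustered assignment reduces sensitivity to hidden bias. Information bounds of the kind in Russo and Zou (2016) limit the selection bias of an average of $m$ observations to order $m^{-1/2}$. The same order is the error floor for learning from corrupted batches (Qiao and Valiant, 2018).

The closest result is due to Ma et al. (2024). They estimate the mean of a normal population with known variance at the optimal rate $(\log n)^{-1/2}$ when the observation probability depends on the outcome and is bounded below. Applied to class means, this gives the order $(m\log n)^{-1/2}$ for normal outcomes and recorded versions. In their nonparametric classes, consistency fails. Tails are used in related ways by D'Haultfœuille and Maurel (2013) and Luo and Gao (2024).

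We make two contributions. First, we show that independence within a class can replace normality, and that the version labels are not needed. Second, we find the optimal confidence limits, including their constants. For example, suppose that $\log n=o(m)$ and that version $v$ is in fact assigned at random with probability $\pi_v$. Among intervals that remain valid under arbitrary confounding, the shortest one for the ACE between $v$ and $w$ has asymptotic half-width

$$
\frac{\sigma_v\log(1/\pi_v)+\sigma_w\log(1/\pi_w)}{\sqrt{2m\log n}}, \tag{1.1}
$$

where $\sigma_v^2$ is the variance of the potential outcome under $v$.

Section 2 gives the setup and population bounds. Section 3 constructs the confidence region and states its optimality. Section 4 works out an example, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Preliminaries

Nominal treatments are randomized to classes, so we fix one treatment and omit it from the notation. It is given to $n$ independent and identically distributed classes of $m$ units each. It has $M\ge2$ versions $v=0,\dots,M-1$, where $M$ is known.

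For a generic class, let $V$ be its version, and let $\mathbf Y^{(v)}\in[0,1]^m$ collect the potential outcomes of its units under $v$. We write $Pf=\int f\,dP$, $P^m$ for a product law, and KL for Kullback–Leibler divergence.

**Assumption 1 (Shared version).** The observed outcome vector is $\mathbf Y=\mathbf Y^{(V)}$.

**Assumption 2 (Random grouping).** For each $v$, $\mathbf Y^{(v)}\sim P_v^m$ for an unknown law $P_v$ on $[0,1]$.

A *model* is any joint law of $(V,\mathbf Y^{(0)},\dots,\mathbf Y^{(M-1)})$ satisfying these assumptions. In particular, $V$ may depend on every potential outcome of every unit. Let $\psi_v$ and $\sigma_v^2$ be the mean and variance of $P_v$. The pairwise ACE is

$$\Delta_{v,w}=\psi_w-\psi_v.$$

Unless stated otherwise, only $\mathbf Y_1,\dots,\mathbf Y_n$ are observed, and versions are labelled by increasing mean. We call the versions *recorded* if $V$ is also observed.

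The next condition governs precision. It is not needed for coverage, and the method does not use its constants.

**Assumption 3 (Positivity).** There are constants $\pi_v>0$ such that $\Pr(V=v\mid\mathbf Y^{(v)})\ge\pi_v$ almost surely for every $v$.

The *randomized benchmark* is the model in which $V$ is independent of the potential outcomes and $\Pr(V=v)=\pi_v$. The effect of grouping is easiest to see with recorded versions.

**Proposition 1 (Population bounds).** Under Assumptions 1–3, every model with the same law of $(V,\mathbf Y)$ has its mean for version $v$ in

$$\big[\pi_v^{1/m}\psi_v,\ \ \pi_v^{1/m}\psi_v+1-\pi_v^{1/m}\big].$$

At the randomized benchmark, every point of this interval is attained.

Appendix A contains the proof. The case $m=1$ is the bound of Manski (1990). For $\pi_v=1/2$, the width falls from $0.5$ at $m=1$ to about $0.045$ at $m=15$.

This width is of order $1/m$, but the confounding bias can be much larger. Let $\bar Y$ be the class mean. Without covariates, an IPW estimator that is given the true versions converges to $\mathbb E[\bar Y\mid V=v]$.

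**Proposition 2 (Bias and the role of positivity).** Let $M=2$ and $m\to\infty$.

1. For every nondegenerate $P_1$, there are models satisfying Assumption 3 with $\pi_0=\pi_1=1/4$ in which $\sqrt m\,(\mathbb E[\bar Y\mid V=1]-\psi_1)$ has a positive limit.
2. Without Assumption 3, two models can have the same law of $(V,\mathbf Y)$ and values of $\psi_1$ that differ by $m^{-1/2}$, even with $\Pr(V=1)$ bounded away from 0 and 1.

Appendix B contains the proof.

## 3 Proposed Method

### 3.1 Moment Inequalities without Version Labels

For nonnegative functions $B_0,\dots,B_{M-1}$, every model satisfies

$$
\mathbb E\min_vB_v(\mathbf Y)\le\sum_v\mathbb E\big[1\{V=v\}B_v(\mathbf Y^{(v)})\big]\le\sum_vP_v^mB_v. \tag{3.1}
$$

The left side involves neither the labels nor the assignment rule. We use two kinds of functions whose integrals on the right are known.

The first tests a proposed mean $u$. For integers $1\le k\le\sqrt m$, define

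$$
W_k^-(\mathbf y;u)=\prod_{i=1}^m\Big(1-\frac{k}{\sqrt m}+\frac{k}{\sqrt m}\frac{y_i}{u}\Big),\qquad
W_k^+(\mathbf y;u)=W_k^-(\mathbf 1-\mathbf y;1-u),
$$

with $0/0=1$ and $y/0=\infty$ for $y>0$. These are the betting products used for bounded means by Waudby-Smith and Ramdas (2024). They integrate to one under $P^m$ whenever $P$ has mean $u$.

The second tests a proposed law $P$. Enumerate the polynomials with rational coefficients as $f_1,f_2,\dots$, and set

$$
H(\mathbf y;P)=\sum_{l\ge1}2^{-l}\prod_{i=1}^m\frac{e^{f_l(y_i)}}{Pe^{f_l}}.
$$

This function also integrates to one under $P^m$.

A *candidate* is a tuple $\mathbf P'=(P_0',\dots,P_{M-1}')$ of laws on $[0,1]$ with means $u_0\le\dots\le u_{M-1}$. Its scores are

$$
A_0(\mathbf y)=\frac1M\min_wH(\mathbf y;P_w'),
$$

$$
A_{v,k}^\pm(\mathbf y)=\frac{1}{k+M}\min\Big\{kW_k^\pm(\mathbf y;u_v),\ \min_{w\ne v}H(\mathbf y;P_w')\Big\}.
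$$

Thus a class counts against $u_v$ only to the extent that no other proposed version can explain it. With recorded versions, we leave the candidates unordered and use $A_{v,k}^\pm=1\{V=v\}W_k^\pm(\mathbf Y;u_v)$.

### 3.2 Construction of the Confidence Region

We combine classes by a second betting product. Put $\lambda=(\log n)/n$. For a score $A$ taking the value $A(j)$ in class $j$, let

$$\mathcal E(A)=\prod_{j=1}^n\{1-\lambda+\lambda A(j)\}.$$

For fixed $\alpha\in(0,1)$, the region $\mathcal C$ consists of the candidates satisfying

$$
\frac{\mathcal E(A_0)}2+\sum_v\sum_{1\le k\le\sqrt m}\frac{\mathcal E(A_{v,k}^-)+\mathcal E(A_{v,k}^+)}{4Mk(k+1)}<\frac1\alpha. \tag{3.2}
$$

Our interval for $\Delta_{v,w}$ is the smallest interval containing $\{u_w-u_v:\mathbf P'\in\mathcal C\}$.

**Theorem 1 (Coverage).** Under Assumptions 1 and 2, for all $m$ and $n$,

$$\Pr\{(P_0,\dots,P_{M-1})\in\mathcal C\}\ge1-\alpha.$$

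Appendix C contains the proof.

### 3.3 Asymptotic Width and Optimality

We now let $m,n\to\infty$ at any relative speed. The laws $P_v$ and constants $\pi_v$ are fixed, while the assignment rule may change with $m$ and $n$.

**Assumption 4 (Regular outcome laws).** The means $\psi_v$ are distinct. The laws $P_v$ are mutually absolutely continuous with bounded log-density ratios, and their support contains 0 and 1.

Given distinct means, this covers ordinal outcomes with positive cell probabilities, as well as normal outcomes censored at the floor and ceiling of a test.

For $\theta\in[0,1]$, define the probability laws

$$
R_{v,\theta}^-(dy)=\Big(1-\theta+\theta\frac{y}{\psi_v}\Big)P_v(dy),\qquad
R_{v,\theta}^+(dy)=\Big(1-\theta+\theta\frac{1-y}{1-\psi_v}\Big)P_v(dy).
$$

Let $\theta_v^\pm$ be the largest $\theta\in[0,1]$ for which

$$
\mathrm{KL}(R_{v,\theta}^\pm\|P_v)\le\min\Big\{\frac{\log n}{m},\ \min_{w\ne v}\mathrm{KL}(R_{v,\theta}^\pm\|P_w)\Big\}. \tag{3.3}
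$$

The lower and upper *margins* of version $v$ are

$$
d_v^-=\frac{\psi_v\log(1/\pi_v)}{m\theta_v^-},\qquad
d_v^+=\frac{(1-\psi_v)\log(1/\pi_v)}{m\theta_v^+}. \tag{3.4}
$$

Both are of order $\{m\min(m,\log n)\}^{-1/2}$. Informally, the evidence comes from unusual classes whose outcomes resemble a sample from $R_{v,\theta}^\pm$. The first constraint in (3.3) ensures that such classes occur. The second ensures that they can be attributed to version $v$.

**Theorem 2 (Width).** Under Assumptions 1–4, for every $\eta>0$, with probability tending to one, all candidates in $\mathcal C$ satisfy

$$\psi_v-(1+\eta)d_v^-\le u_v\le\psi_v+(1+\eta)d_v^+\qquad\text{for all }v.$$

**Theorem 3 (Indistinguishable models).** Consider the randomized benchmark under Assumption 4, and fix $\eta\in(0,1)$. For each $v$, choose either

$$\psi_v'=\psi_v-(1-\eta)d_v^-\qquad\text{or}\qquad\psi_v'=\psi_v+(1-\eta)d_v^+.$$

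There are models with means $\psi_0',\dots,\psi_{M-1}'$ under which the law of the whole sample is within $o(1)$ of its benchmark law in total variation. These models satisfy Assumption 3 with possibly smaller constants that do not depend on $m$ or $n$.

Both theorems also hold for recorded versions, with the minimum over $w$ deleted from (3.3). Appendices D and E prove both forms.

**Corollary 1 (Optimal ACE intervals).** Consider the randomized benchmark under Assumption 4. For $v\ne w$, put

$$I(c)=\big[\Delta_{v,w}-c(d_w^-+d_v^+),\ \ \Delta_{v,w}+c(d_w^++d_v^-)\big].$$

For every $\eta\in(0,1)$, the following hold.

1. Our interval lies in $I(1+\eta)$ with probability tending to one.
2. Every interval with coverage $1-\alpha$ over all models contains $I(1-\eta)$ with probability at least $1-2\alpha-o(1)$.
3. If $\log n=o(m)$, then $d_v^\pm\sim\sigma_v\log(1/\pi_v)/\sqrt{2m\log n}$, whether or not the versions are recorded.

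Part 3 gives (1.1). Theorem 2 also covers the confounded models in Proposition 2(1). In those models our region shrinks faster than the bias of an IPW estimator that knows the versions. Contrasts across nominal treatments are obtained by using level $\alpha/2$ in each treatment and adding the margins.

## 4 Analytical Example

Take binary outcomes and two equally likely versions with $\psi_0=0.4$ and $\psi_1=0.6$. The law $R_{v,\theta}^-$ is Bernoulli with parameter $r=\psi_v+\theta(1-\psi_v)$. Hence

$$d_v^-=\frac{0.24\log2}{m(r_v-\psi_v)},$$

where $r_v$ is the largest parameter allowed by (3.3). Symmetry gives $d_1^+=d_0^-$ and $d_0^+=d_1^-$.

For $v=1$, increasing $r$ moves away from the other version, so the second constraint in (3.3) never binds. Hiding the labels therefore has no first-order cost for the lower confidence limit of the ACE. Its margin decreases to $1.2(\log2)/m$, which is reached when $\log n\ge m\log(5/3)$.

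For $v=0$, the second constraint is $r\le1/2$. The upper margin of the ACE stops improving at $4.8(\log2)/m$, once $\log n\ge(m/2)\log(25/24)$. With recorded versions, it continues down to $0.8(\log2)/m$, reached when $\log n\ge m\log(5/2)$. Recording thus has no first-order value below the first threshold, and it eventually reduces this margin by a factor of six.

## 5 Discussion and Extensions

Random grouping and positivity determine hidden version effects with increasing accuracy, without exchangeability or parametric experts. The optimal rate is much slower than the rate $(mn)^{-1/2}$ available when recorded versions are known to be randomized. Protection against confounding therefore depends mainly on class size, while additional classes help only logarithmically.

Assumption 2 is substantive. It allows a teacher to select a version using any knowledge of the pupils, but it excludes peer effects and shared outcome shocks other than the version. An effect of teacher quality must be counted as part of the version. In Project STAR, randomization took place within schools, so the assumption would be plausible only conditionally on school. Our results do not cover many small strata.

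Our constants are first-order results, and we have not studied computation or finite-sample width. They are attained under every assignment rule satisfying Assumption 3, and they are proved optimal at the randomized benchmark. Particular confounded rules may permit shorter intervals. Optimal covariate adjustment and an unknown number of versions remain open.

## Appendix A Proof of Proposition 1

Let $P_v'$ belong to another model with the same law of $(V,\mathbf Y)$. For every Borel set $B$,

$$P_v'(B)^m\ge\Pr(V=v,\mathbf Y\in B^m)\ge\pi_vP_v(B)^m.$$

Thus $P_v'-\pi_v^{1/m}P_v$ is a nonnegative measure of mass $1-\pi_v^{1/m}$, which gives the bounds.

For attainment, mark each unit independently with probability $1-\pi_v^{1/m}$. Under version $v$, an unmarked unit draws its outcome from $P_v$, and a marked unit has outcome $y_0$. Draw all other potential outcomes independently from their benchmark laws. Assign $v$ if no unit is marked, and otherwise assign $w\ne v$ with probability $\pi_w/(1-\pi_v)$. This reproduces the benchmark law of $(V,\mathbf Y)$, and varying $y_0\in[0,1]$ covers the interval. ∎

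## Appendix B Proof of Proposition 2

For part 1, assign version 1 with probability $\frac14+\frac12 1\{\bar Y^{(1)}>\psi_1\}$ given all potential outcomes. Then

$$\mathbb E[(\bar Y-\psi_1)1\{V=1\}]=\tfrac12\mathbb E(\bar Y^{(1)}-\psi_1)_+.$$

By the central limit theorem and uniform integrability, $\Pr(V=1)\to1/2$ and the stated limit is $\sigma_1\mathbb EZ_+$, where $Z$ is standard normal.

For part 2, let $P_\pm$ be Bernoulli with means $(1\pm m^{-1/2})/2$, and let $\mu=\min(P_+^m,P_-^m)$. The two mass functions cross at $m/2$ successes, so the mass of $\mu$ tends to $2\Pr(Z>1)\in(0,1)$. In the model with $P_1=P_\pm$, assign version 1 with probability $(d\mu/dP_\pm^m)(\mathbf Y^{(1)})$. Let $\mathbf Y^{(0)}$ be independent of $(V,\mathbf Y^{(1)})$, with the same law in both models. The two laws of $(V,\mathbf Y)$ then agree. ∎

## Appendix C Proof of Theorem 1

At the true candidate, (3.1) gives $\mathbb EA_0\le1$ and $\mathbb EA_{v,k}^\pm\le(k+M-1)/(k+M)$. The recorded-version scores also have mean at most one. Since classes are independent, each $\mathcal E(A)$ has mean at most one. The weights in (3.2) sum to at most one, so Markov's inequality finishes the proof. ∎

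## Appendix D Proof of Theorem 2

By the reflection $y\mapsto1-y$, it suffices to treat the lower margin of one version $v$. Write $P,\psi,\pi,d,\theta^*,R_\theta$ for $P_v,\psi_v,\pi_v,d_v^-,\theta_v^-,R_{v,\theta}^-$. Put

$$
g_\theta(y)=1+\theta\frac{y-\psi}{\psi},\qquad
K(\theta)=P(g_\theta\log g_\theta),\qquad
D_w(\theta)=R_\theta\log\frac{dP}{dP_w}.
$$

Condition (3.3) says that $mK(\theta)\le\log n$ and $D_w(\theta)\ge0$ for all $w\ne v$. Each $D_w$ is affine and positive at zero. The function $K$ is continuous and convex, with $K(0)=0$. For $0\le g\le1/\psi$,

$$\psi(g-1)^2/2\le g\log g-g+1\le(g-1)^2.$$

Consequently,

$$K(\theta)\asymp\theta^2,\qquad m\theta^{*2}\asymp\min(m,\log n)\to\infty. \tag{D.1}$$

Below, $\widehat P_{\mathbf y}$ is the empirical law of $y_1,\dots,y_m$. Neighbourhoods are open in the weak topology, in which the set of laws on $[0,1]$ is compact. We begin with three lemmas.

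**Lemma 1.** Fix $\gamma\in(0,1)$. Let $A^*$ be a class-level random variable, possibly depending on $m$ and $n$, with $0\le A^*\le n^{1-\gamma}$ and $\mathbb EA^*\ge1+\gamma$. Then $\Pr\{\mathcal E(A^*)\ge n^{\gamma/2}\}\to1$.

*Proof.* Since $\mathcal E$ is monotone, we may scale $A^*$ down to have mean $1+\gamma$. Then $\mathbb E(A^*-1)^2\le3n^{1-\gamma}$. We have $\lambda<1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Therefore

$$\frac{\log\mathcal E(A^*)}{\log n}\ge\frac1n\sum_j\{A^*(j)-1\}-\frac\lambda n\sum_j\{A^*(j)-1\}^2.$$

The first term tends to $\gamma$ in probability by Chebyshev's inequality. The second has expectation $O(n^{-\gamma}\log n)$. ∎

**Lemma 2.** Let $R,S$ be laws on $[0,1]$, and let $x<\mathrm{KL}(R\|S)$. There are neighbourhoods $\mathcal N_R,\mathcal N_S$ such that, for all large $m$,

$$H(\mathbf y;S')\ge e^{mx}\qquad\text{whenever }\widehat P_{\mathbf y}\in\mathcal N_R,\ S'\in\mathcal N_S.$$

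*Proof.* The Donsker–Varadhan formula states that

$$\mathrm{KL}(R\|S)=\sup_{f\in C[0,1]}\{Rf-\log Se^f\}$$

(Dembo and Zeitouni, 1998, Lemma 6.2.13). By density, some $f_l$ satisfies $Rf_l-\log Se^{f_l}>x'$ for some $x'>x$. This inequality persists on a product of neighbourhoods. There, $H(\mathbf y;S')\ge2^{-l}e^{mx'}$. ∎

**Lemma 3.** Given neighbourhoods $\mathcal N_w$ of the true laws $P_w$, with probability tending to one every ordered candidate in $\mathcal C$ has $P_w'\in\mathcal N_w$ for all $w$.

*Proof.* Shrink the neighbourhoods so that their means lie in disjoint intervals, and fix $w$. The complement of $\mathcal N_w$ is compact, and $\mathrm{KL}(P_w\|S)>0$ at each of its points $S$. Lemma 2 and a finite subcover give $x>0$ and a neighbourhood $\mathcal N$ of $P_w$ such that, for large $m$,

$$H(\mathbf y;S')\ge e^{mx}\qquad\text{whenever }\widehat P_{\mathbf y}\in\mathcal N,\ S'\notin\mathcal N_w.$$

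For large $m$, every candidate with no member in $\mathcal N_w$ therefore satisfies

$$A_0\ge A^*:=\frac2{\pi_w}1\{V=w,\widehat P_{\mathbf Y}\in\mathcal N\}.$$

Assumption 3 and the law of large numbers give $\mathbb EA^*\ge2-o(1)$. Since $A^*$ does not depend on the candidate, Lemma 1 excludes all these candidates simultaneously. Each remaining candidate has a member in each of the $M$ disjoint neighbourhoods, and the ordering matches their labels. ∎

*Proof of the theorem.* Fix $\eta\in(0,1/2)$ and put $u^*=\psi-d/(1-2\eta)$. It suffices to exclude all candidates with $u_v\le u^*$. Arguing along subsequences, we may assume that $\theta^*\to\theta_\infty$.

**Step 1: Choice of the bet.** Set $k=\lfloor(1-\eta)\theta^*\sqrt m\rfloor$ and $\theta=k/\sqrt m$. By (D.1), $k\to\infty$ and $k=O(\sqrt{\log n})$. Define

$$\rho=1-\theta+\frac{\theta\psi}{u^*},\qquad \theta'=\frac{\theta\psi}{u^*\rho}.$$

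Then $1-\theta+\theta y/u^*=\rho g_{\theta'}(y)$, so

$$W_k^-(\mathbf y;u^*)=\rho^m\Lambda(\mathbf y),\qquad \Lambda(\mathbf y)=\prod_ig_{\theta'}(y_i)=\frac{dR_{\theta'}^m}{dP^m}(\mathbf y).$$

Since $u^*\to\psi$, formula (3.4) gives

$$\frac{\theta'}{\theta^*}\to1-\eta,\qquad \pi\rho^m\to\pi^{-\eta/(1-2\eta)}>1. \tag{D.2}$$

In particular, $\theta'\le(1-\eta/2)\theta^*$ eventually. Convexity then yields

$$mK(\theta')\le(1-\eta/2)\log n. \tag{D.3}$$

**Step 2: The other versions.** Let $\bar\theta=(1-\eta)\theta_\infty$. Since $D_w(0)>0$ and $D_w(\theta_\infty)\ge0$, we have $D_w(\bar\theta)>0$. We can therefore choose

$$K(\bar\theta)<x<\min_{w\ne v}\mathrm{KL}(R_{\bar\theta}\|P_w).$$

Lemma 2 gives a neighbourhood $\mathcal N$ of $R_{\bar\theta}$ and neighbourhoods $\mathcal N_w$ of $P_w$, $w\ne v$, such that $H(\mathbf y;P_w')\ge e^{mx}$ whenever $\widehat P_{\mathbf y}\in\mathcal N$ and $P_w'\in\mathcal N_w$. By Lemma 3, only candidates with $P_w'\in\mathcal N_w$ need be considered.

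**Step 3: Truncation.** We truncate the likelihood ratio near its typical value under the tilted law, as Chatterjee and Diaconis (2018) do for importance sampling. Let

$$G=\{\mathbf y:\widehat P_{\mathbf y}\in\mathcal N,\ \log\Lambda(\mathbf y)\le mK(\theta')+k^{3/2}\}.$$

Because $\theta'\le1-\eta/2$, we have $\|\log g_{\theta'}\|_\infty=O(\theta')$. Under $R_{\theta'}^m$, the variable $\log\Lambda$ thus has mean $mK(\theta')$ and variance $O(k^2)$. Also, the empirical law tends to $R_{\bar\theta}$ in probability. Hence $R_{\theta'}^m(G)\to1$.

We have $k^{3/2}=o(\min(m,\log n))$. Together with (D.2), (D.3) and $K(\theta')\to K(\bar\theta)$, this shows that eventually, on $G$,

$$k\rho^m\Lambda\le e^{mx},\qquad \rho^m\Lambda\le n^{1-\eta/4}.$$

**Step 4: Exclusion.** The function $W_k^-(\mathbf y;u)$ is nonincreasing in $u$. Thus every candidate under consideration with $u_v\le u^*$ satisfies

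$$A_{v,k}^-\ge A^*:=\frac{k}{k+M}\rho^m\Lambda(\mathbf Y)1\{V=v,\mathbf Y\in G\}.$$

By Assumption 3,

$$\mathbb EA^*\ge\frac{k}{k+M}\pi\rho^mR_{\theta'}^m(G),$$

and the right side has a limit greater than one. By Lemma 1, $\mathcal E(A^*)$ exceeds a fixed positive power of $n$ with probability tending to one. The weight of $\mathcal E(A_{v,k}^-)$ in (3.2) is at least a constant times $1/\log n$. All these candidates are therefore excluded simultaneously.

For recorded versions, omit Step 2 and remove the condition on $\widehat P_{\mathbf y}$ from $G$. The bound involving $x$ is then unnecessary, and the rest is unchanged. ∎

## Appendix E Proofs of Theorem 3 and Corollary 1

We perturb each outcome law and undo the perturbation by selection. Since exactly one version must be chosen, the separate selection probabilities have to fit together. General marginal problems of this kind are studied by Gutmann et al. (1991). The following direct construction is enough here.

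**Lemma 4.** For every $\epsilon>0$ and $M\ge2$, there is $\delta>0$ with the following property. Let $S_0,\dots,S_{M-1}$ be independent, and let $q_v=q_v(S_v)\in[\epsilon,1-\epsilon]$. Suppose that the means $p_v=\mathbb Eq_v$ sum to one and that $\Pr(|q_v-p_v|>\delta)\le\delta$ for all $v$. Then there is a random index $V$ with $\Pr(V=v\mid S_v)=q_v$ for all $v$.

*Proof.* Call $v$ exceptional if $|q_v-p_v|>\delta$. Let $\chi_v$ be the indicator that $v$ is not exceptional, divided by its expectation. Let $\xi_v\in\mathbb R^M$ have entry 1 at $v$ and entry $-p_w/(1-p_v)$ at each $w\ne v$. Put

$$\mathbf s=\mathbf p+\sum_v(q_v-p_v)\Big(\prod_{w\ne v}\chi_w\Big)\xi_v.$$

The entries of $\mathbf s$ sum to one. Independence gives $\mathbb E[\mathbf s\mid S_v]=\mathbf p+(q_v-p_v)\xi_v$, whose $v$th entry is $q_v$.

To check nonnegativity, consider three cases.

- If at least two indices are exceptional, then $\mathbf s=\mathbf p$.
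- If none is exceptional, then $\mathbf s=\mathbf p+O(\delta)$.
- If only $v$ is exceptional, the entries are, up to $O(\delta)$, $q_v\ge\epsilon$ and $p_w(1-q_v)/(1-p_v)\ge\epsilon^2$.

The implied constants depend only on $M$. For small $\delta$, we may therefore draw $V$ with conditional probabilities $\mathbf s$. ∎

*Proof of Theorem 3.*

**Step 1: Perturbing one law.** We describe a downward move of version $v$ in the notation of Appendix D. Upward moves follow by reflection. Choose $\tau\in(0,\psi)$ so small that

$$(1-\tau)(1-\tau/\psi)\ge\frac1{1+\eta}.$$

By maximality of $\theta^*$, at least one of the following cases holds. Choose one and define $f$ accordingly.

| Case | Condition | Function |
|---|---|---|
| (a) | $\theta^*\ge1-\tau$ | $f=1\{y>\tau\}$ |
| (b) | $\theta^*<1-\tau$ and $mK(\theta^*)=\log n$ | $f=\log g_{\theta^*}$ |
| (c) | $D_w(\theta^*)=0$ for some $w=w(v)\ne v$ | $f=\log(dP_w/dP)$ |

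Put

$$J=R_{\theta^*}f-Pf=\frac{\theta^*}{\psi}\mathrm{Cov}_P(Y,f(Y)),\qquad h=\frac{f-Pf}{J}.$$

In case (a), let $p=P([0,\tau])$, which is positive by Assumption 4. The covariance is at least $(\psi-\tau)p$, so $J\ge p/(1+\eta)$. Since $f-Pf\le p$, the function $h$ is uniformly bounded and $h\le1+\eta$.

In case (b), $\|f\|_\infty=O(\theta^*)$. Jensen's inequality gives $Pf\le0$, so $J\ge K(\theta^*)\asymp\theta^{*2}$.

In case (c), $R_{\theta^*}f=0$ and $J=\mathrm{KL}(P\|P_w)>0$, so $h$ is uniformly bounded.

In every case, (D.1) yields

$$\|h\|_\infty=O(1/\theta^*)=o(\sqrt m). \tag{E.1}$$

Set $a=(1-\eta)\log(1/\pi)$ and $dP'=(1-ah/m)\,dP$. For large $m$ and $n$, this is a probability law with mean

$$\psi-\frac{a\psi}{m\theta^*}=\psi-(1-\eta)d.$$

Let $L=dP^m/d(P')^m$ and $\bar h=m^{-1}\sum_ih(y_i)$. By (E.1), uniformly in $\mathbf y$,

$$\log L=a\bar h+o(1). \tag{E.2}$$

Under $(P')^m$, the mean and variance of $\bar h$ are both $O(\|h\|_\infty^2/m)$. Hence $\bar h\to0$ and $L\to1$ in probability.

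**Step 2: Exceptional classes.** Let $G_v=\{-B\le\bar h\le1+\eta\}$, where $B\ge1$ is a large constant. On $G_v$, (E.2) gives

$$\pi e^{-aB-o(1)}\le\pi L\le\pi^{\eta^2}e^{o(1)}. \tag{E.3}$$

Thus $\pi L$ stays away from 0 and 1 on $G_v$. Define the signed remainder

$$\nu_v=\pi\{P^m-(P')^m\}1_{G_v^c}.$$

In case (a), $G_v^c$ is empty for large $B$, so $\nu_v=0$.

In case (b), the inequality $\bar h>1+\eta$ implies

$$\sum_i\log g_{\theta^*}(y_i)>mK(\theta^*)+\eta mJ\ge(1+\eta)\log n.$$

Markov's inequality bounds the $P^m$-probability of this event by $n^{-1-\eta}$. The same bound holds under $(P')^m$, because $L\ge1$ there. For the other tail, Hoeffding's inequality gives

$$(P')^m(\bar h<-B)\le\exp\Big\{-\frac{m(B-o(1))^2}{2\|h\|_\infty^2}\Big\}\le n^{-2}$$

for large $B$, since $m\theta^{*2}\asymp\log n$ in this case. This bound also holds under $P^m$, because $L\le1$ there. Hence $\|\nu_v\|_{\mathrm{TV}}=o(1/n)$.

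In case (c), $G_v^c=\{\bar h>1+\eta\}$ for large $B$. On this set, $L\ge1$ and $\sum_if(y_i)>\eta mJ$. Consequently,

$$0\le\nu_v\le e^{-\eta mJ}P_{w(v)}^m. \tag{E.4}$$

**Step 3: A joint assignment rule.** Perform Steps 1 and 2 for every version, obtaining $P_v',L_v,G_v,\nu_v$. Each remainder from case (c) is handed to the version $w(v)$ that can imitate it. Specifically, define

$$
Q_w=\pi_wP_w^m1_{G_w}+\pi_w(P_w')^m1_{G_w^c}+\sum_{v\text{ in case (c)}:\ w(v)=w}\nu_v.
$$

The first two terms equal $\pi_wP_w^m-\nu_w$. The case (c) remainders cancel on summation over $w$, so

$$\Big\|\sum_wQ_w-\sum_w\pi_wP_w^m\Big\|_{\mathrm{TV}}=o(1/n). \tag{E.5}$$

In particular, the total mass $z$ of $\sum_wQ_w$ is $1+o(1/n)$. Put $q_w=z^{-1}dQ_w/d(P_w')^m$.

By (E.1) and (E.2), $\sup L_w=e^{o(m)}$. Thus (E.4) shows that the transferred remainders contribute $o(1)$ to $q_w$, uniformly. By (E.3), $q_w\in[\epsilon,1-\epsilon]$ eventually, for a fixed $\epsilon>0$. Step 1 also shows that $q_w\to\pi_w$ in $(P_w')^m$-probability.

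Draw the vectors $\mathbf Y^{(w)}\sim(P_w')^m$ independently, and apply Lemma 4 with $S_w=\mathbf Y^{(w)}$. The resulting model has the required means and satisfies Assumption 3 with constant $\epsilon$. Its observed class law is $z^{-1}\sum_wQ_w$. By (E.5) and subadditivity of total variation, the law of $n$ classes is within $o(1)$ of the benchmark law.

For recorded versions, one of cases (a) and (b) always holds, and we use only these. Then $\|Q_w-\pi_wP_w^m\|_{\mathrm{TV}}=o(1/n)$ for each $w$ separately, so the conclusion includes the labels. ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 2.

For part 2, Theorem 3 supplies a model whose ACE is either endpoint of $I(1-\eta)$. The ordering of the means is preserved, because the margins tend to zero. Under the benchmark, a valid interval therefore contains each endpoint with probability at least $1-\alpha-o(1)$. A union bound gives the claim.

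For part 3, $\theta^*\to0$, so the constraints $D_w\ge0$ are eventually inactive. Since $K(\theta)=\theta^2\sigma_v^2/(2\psi_v^2)+O(\theta^3)$, we obtain $\theta^*\sim(\psi_v/\sigma_v)\sqrt{2\log n/m}$. Substitution into (3.4) and reflection finish the proof. ∎
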